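# Worst-Case Quench Thresholds in Synchronous Networks with Homogeneous Inertia and Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear response theory relates the vulnerability of coupled oscillators to resistance centralities, and suggests that inertia matters little. We ask how weak a single-node quench must be for the network to return to its initial state at all. We consider the nonlinear Kuramoto model with homogeneous inertia $m$ and damping $d$, and bound the critical amplitude from below for synchronous states with angle differences below $\pi/2$ on all edges. For the in-phase state of identical oscillators with unit couplings, the bound is $[4+20\min(Q,1/C_1)^{1/2}]^{-1}$, where $Q=\sqrt m/d$ and $C_1$ is the resistance centrality of the perturbed node. It holds for all connected graphs and all quench durations. For every sufficiently large $Q$, we construct a graph with unit couplings that attains this bound up to a constant factor. There, a quench of amplitude $O(Q^{-1/2}\ln^2Q)$ is focused on one edge and leaves the system in a different stable state. Without inertia, the same graph absorbs every single-node quench of amplitude below one. The worst-case threshold over unit-coupling graphs is therefore $Q^{-1/2}$ at large $Q$, up to a factor $O(\ln^2Q)$.

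## I. Introduction

Power grids, Josephson junction arrays and many other systems operate in a synchronous state of oscillators coupled over a network. When such a state is disturbed, one needs to know (i) how far the system moves and (ii) whether it comes back. The first question is well understood within linear response [1–4]. In particular, Tyloo and Jacquod [1] studied quenches, i.e. constant forcings of finite duration, for oscillators with homogeneous inertia and damping. They expressed the response to short and long quenches through resistance centralities and Kirchhoff indices. Inertia drops out of three of their four asymptotic formulas, and they concluded that it has little influence on robustness. Their theory assumes that the quench is weak enough, and leaves open how weak that is.

Here we determine, in the worst case over networks, the amplitude beyond which no such theory can hold. We call $\epsilon_c(k)$ the infimum of the amplitudes at which a quench on node $k$ can prevent the return to the initial state. For the in-phase state of identical oscillators with unit couplings, we prove that

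$$
\frac{1}{4+20\sqrt Q}\;\le\;\inf\epsilon_c(k)\;\le\;C\,\frac{\ln^2Q}{\sqrt Q},\qquad Q=\frac{\sqrt m}{d}. \tag{1}
$$

The infimum runs over all connected graphs and their nodes, $C$ is an absolute constant, and the upper bound requires large $Q$. The lower bound involves neither the size of the network, nor its degrees, nor its spectral gap. It extends to weighted networks and to nonuniform synchronous states with angle differences below $\pi/2$. On the graphs giving the upper bound, $\epsilon_c(k)$ is of order $\sqrt{C_1(k)}$, which also settles the worst-case dependence on the centrality.

The return to synchrony has been approached in several ways. Energy functions give classical stability certificates [5]. They yield a safe amplitude of order $\sqrt{C_1(k)}$, which can tend to zero as the network grows. Singular perturbation theory compares inertial and inertialess dynamics when $m/d$ is small enough [6]. Small-gain arguments certify general bounded disturbances through gains computed for the given grid [7], and recent error bounds on linear approximations control the fixed points [8]. Numerical studies have examined basins of attraction [9], minimal destabilizing shocks [10] and transient line overloads [11], while local damping has been shown to amplify individual linear response channels [12]. To our knowledge, neither bound in Eq. (1) was known, nor was it known that the energy estimate is attained by a quench when $C_1(k)\to0$.

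Our tools have older origins. The comparison with an inertialess trajectory adapts the relative energy method for diffusive relaxation [13] and Lyapunov functions for damped motion in convex potentials [14]. The example combines the amplification in an acoustic horn [15] with the phase slip of a resistively shunted Josephson junction [16].

Section II introduces a screened version of the resistance centrality. Section III derives the lower bound and its consequences for performance measures. Section IV constructs the networks that attain it, and Section V concludes.

## II. Resistance Centralities and Screened Resistances

Let $\mathbb L$ be the Laplacian of a connected graph with $n\ge2$ nodes and edge weights $w_e\ge w>0$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with orthonormal eigenvectors $u_\alpha$. We write $|x|$ for the Euclidean norm and $\|x\|_{\mathbb L}^2=x\cdot\mathbb Lx$. The generalized resistance distances and the resistance centrality are [1,17]

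$$
\Omega^{(p)}_{ij}=\sum_{\alpha\ge2}\frac{(u_{\alpha,i}-u_{\alpha,j})^2}{\lambda_\alpha^p},\qquad
C_1^{-1}(k)=\frac1n\sum_j\Omega^{(1)}_{kj}=\mathbb L^\dagger_{kk}+n^{-2}K\!f_1, \tag{2}
$$

where $K\!f_1=\sum_{i<j}\Omega^{(1)}_{ij}$ is the Kirchhoff index.

For $\nu>0$ we define the screened resistance

$$
\rho_k(\nu)=\sum_{\alpha\ge2}\frac{u_{\alpha,k}^2}{\lambda_\alpha+\nu}
=\max_{0\ne x\perp\mathbf 1}\frac{x_k^2}{\|x\|_{\mathbb L}^2+\nu|x|^2}. \tag{3}
$$

It satisfies

$$
\rho_k(\nu)\le\min\left\{C_1^{-1}(k),\,(w\nu)^{-1/2}\right\}. \tag{4}
$$

The first bound follows from Eq. (2). For the second, take $x\perp\mathbf 1$ with $x_k>0$, and a simple path from $k$ to a node where $x\le0$. Let $a_0,a_1,\dots$ be the positive parts of $x$ along this path. Then

$$
x_k^2=\sum_i(a_i-a_{i+1})(a_i+a_{i+1})\le\frac{2}{\sqrt w}\|x\|_{\mathbb L}|x|
\le\frac{\|x\|_{\mathbb L}^2+\nu|x|^2}{\sqrt{w\nu}}.
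$$

Unlike $C_1^{-1}(k)$, the screened resistance is thus bounded independently of the network.

## III. Synchronized Oscillators under Finite Quenches

### A. The model and its critical amplitude

We consider

$$
m\ddot\theta_i+d\dot\theta_i=P_i^{(0)}+\delta P_0\,\delta_{ik}\,1_{[0,\tau_0)}(t)-\sum_jb_{ij}\sin(\theta_i-\theta_j) \tag{5}
$$

on a connected graph, with $b_{ij}=b_{ji}\ge0$, $d>0$ and $\sum_iP_i^{(0)}=0$. Unless stated otherwise, $m>0$. The system starts at rest in a fixed point $\theta^{(0)}$ of the unperturbed dynamics. On each edge $e=(i,j)$, the difference $\Delta_e=\theta_i^{(0)}-\theta_j^{(0)}$, taken modulo $2\pi$, is assumed to satisfy $|\Delta_e|\le\Delta<\pi/2$.

As in Ref. [1], $\mathbb L$ has weights $w_e=b_e\cos\Delta_e$. We set

$$
w=\min_ew_e,\qquad Q=\frac{\sqrt{mw}}{d},\qquad \nu=\frac{d^2}{m},\qquad \rho_k=\rho_k(\nu),\qquad \epsilon=|\delta P_0|.
$$

Thus $Q$ is the quality factor associated with the weakest edge.

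Angles are followed continuously as real numbers. Let $x(t)$ be the projection of $\theta(t)-\theta^{(0)}$ orthogonal to $\mathbf 1$. The performance measures of Ref. [1] are

$$
\mathcal P_1^\infty=\int_0^\infty|x|^2\,{\rm d}t,\qquad \mathcal P_2^\infty=\int_0^\infty|\dot x|^2\,{\rm d}t. \tag{6}
$$

A quench is *absorbed* if $x(t)\to0$. The critical amplitude $\epsilon_c(k)$ is the infimum of $\epsilon$ over quenches on node $k$, of any finite duration, that are not absorbed.

It is convenient to study a modified system first. For $|y|\le\frac12\cos\Delta$, put $\sigma_e(y)=b_e[\sin(\Delta_e+y)-\sin\Delta_e]$. Outside this interval, continue $\sigma_e$ along its tangents. Then

$$
\sigma_e(0)=0,\qquad \tfrac12w_e\le\sigma_e'(y)\le\tfrac32w_e\quad\text{for all }y. \tag{7}
$$

Let $V(x)=\sum_{e=(i,j)}\int_0^{x_i-x_j}\sigma_e$ and $N=\nabla V$. The Jacobian $N'$ is everywhere a graph Laplacian between $\mathbb L/2$ and $3\mathbb L/2$. With time measured in units of $m/d$, the modified system is

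$$
\nu(\ddot x+\dot x)+N(x)=p(t). \tag{8}
$$

Here $p=\delta P_0(e_k-\mathbf 1/n)$ during the quench, with $e_k$ the unit vector at node $k$, and $p=0$ otherwise. Equations (5) and (8) agree as long as $|x_i-x_j|\le\frac12\cos\Delta$ on all edges.

### B. An inertialess reference trajectory

A long quench can inject an energy that grows with the network. We therefore measure energy relative to a moving reference $\phi(t)$. It vanishes for $t<0$, and between the switching times it obeys

$$
\nu\dot\phi+N(\phi)=p. \tag{9}
$$

Whenever $p$ jumps by $\delta p$, we let $\phi$ jump by the solution $\xi$ of

$$
\nu\xi+N(\phi+\xi)-N(\phi)=\delta p. \tag{10}
$$

This solution exists and is unique, since it minimizes a strongly convex function, and it is orthogonal to $\mathbf 1$. By Eq. (9), $\dot\phi$ then also jumps by $\xi$.

The reference has small angle differences. Indeed, Eq. (10) reads $\xi=(\nu+\bar{\mathbb L})^{-1}\delta p$, where $\bar{\mathbb L}=\int_0^1N'(\phi+s\xi)\,{\rm d}s$ is a Laplacian. The matrix $\nu(\nu+\bar{\mathbb L})^{-1}$ is doubly stochastic. So is the propagator of $\nu\ddot\phi=-N'(\phi)\dot\phi$, which governs $\dot\phi$ between jumps. Hence

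$$
\nu\dot\phi=\delta P_0(\pi_1-\mathbf 1/n)\ \text{ during the quench},\qquad \nu\dot\phi=\delta P_0(\pi_1-\pi_2)\ \text{ after it},
$$

with probability vectors $\pi_{1,2}(t)$. At all times, $N(\phi)=p-\nu\dot\phi$ is therefore $\epsilon$ times a difference of two probability vectors.

Take an edge $e=(i,j)$ with $\phi_i>\phi_j$, and let $S=\{l:\phi_l\ge\phi_i\}$. Every edge leaving $S$ carries an outward flow, and these flows add up to $\sum_{l\in S}N_l(\phi)\le\epsilon$. The flow on $e$ is thus at most $\epsilon$, and Eq. (7) gives

$$
|\phi_i-\phi_j|\le2\epsilon/w. \tag{11}
$$

The jumps are small as well. Multiplying Eq. (10) by $\xi$ and using Eq. (3), we obtain

$$
\nu|\xi|^2+\tfrac12\|\xi\|_{\mathbb L}^2\le\epsilon|\xi_k|\le\epsilon\sqrt{\rho_k}\left(\nu|\xi|^2+\|\xi\|_{\mathbb L}^2\right)^{1/2},
$$

so that

$$
\left(2\nu|\xi|^2+\|\xi\|_{\mathbb L}^2\right)^{1/2}\le2\epsilon\sqrt{\rho_k}. \tag{12}
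$$

The same flow argument settles the case $m=0$, $\theta^{(0)}=0$. There it applies to $x$ itself, since $d\dot x$ jumps by $\delta p$. It gives $b_{ij}|\sin(x_i-x_j)|\le\epsilon$ as long as all angle differences are below $\pi/2$. For $\epsilon<w$ they therefore stay bounded away from $\pi/2$, where the potential is strictly convex, and $x\to0$. Without inertia, $\epsilon_c(k)\ge w$ for the in-phase state of every network.

### C. A size-independent bound

Let $z=x-\phi$ and $y=\dot x+z$, and define

$$
H=\tfrac\nu2|y|^2+\tfrac\nu2|\dot\phi|^2+\left[V(x)-V(\phi)-N(\phi)\cdot z\right].
$$

Between jumps, Eqs. (8) and (9) give $\nu\dot y=N(\phi)-N(x)$. The derivative of the bracket is $[N(x)-N(\phi)]\cdot\dot x-z\cdot N'(\phi)\dot\phi$. The terms containing $\dot x$ cancel, and completing the square in $\dot\phi$ yields

$$
\begin{aligned}
\dot H&=-z\cdot[N(x)-N(\phi)]-z\cdot N'(\phi)\dot\phi-\dot\phi\cdot N'(\phi)\dot\phi\\
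&\le-\tfrac12\|z\|_{\mathbb L}^2+\tfrac14\,z\cdot N'(\phi)z\le0.
\end{aligned} \tag{13}
$$

Set $\mathcal N^2=\nu|y|^2+\nu|\dot\phi|^2+\|z\|_{\mathbb L}^2$. By Eq. (7), $\mathcal N^2/4\le H\le3\mathcal N^2/4$. Thus $\mathcal N$ grows by at most a factor $\sqrt3$ on any interval without jumps. At a jump, $(y,\dot\phi,z)$ changes by $(-\xi,\xi,-\xi)$, so $\mathcal N$ increases by at most $2\epsilon\sqrt{\rho_k}$ according to Eq. (12). There are two jumps, and initially $\mathcal N=0$. Hence

$$
\mathcal N\le(6+2\sqrt3)\,\epsilon\sqrt{\rho_k}\le10\,\epsilon\sqrt{\rho_k}
$$

at all times. Together with Eq. (11) and $|z_i-z_j|\le\mathcal N/\sqrt w$, this gives, on every edge,

$$
|x_i-x_j|\le\frac{\epsilon}{w}\left(2+10\sqrt{w\rho_k}\right). \tag{14}
$$

If the right-hand side is at most $\frac12\cos\Delta$, the modification of the couplings is never felt. Moreover, $V$ is strongly convex on $\mathbf 1^\perp$, so $x\to0$ after the quench by LaSalle's invariance principle. Using Eq. (4), we have proved the following.

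**Theorem 1.** *In the setting of Section III A, suppose that*

$$
\epsilon\le\frac{w\cos\Delta}{4+20\sqrt{w\rho_k}}. \tag{15}
$$

*Then, for every duration $\tau_0$, the solution of Eq. (5) satisfies Eq. (14) at all times and the quench is absorbed. In particular,*

$$
\epsilon_c(k)\ge\frac{w\cos\Delta}{4+20\sqrt{\min\{Q,\;w/C_1(k)\}}}. \tag{16}
$$

The simulations of Ref. [1] use $m=d=1$, unit couplings, $\theta^{(0)}=0$ and $\delta P_0=0.01$ on graphs with twenty nodes. For these parameters, Theorem 1 guarantees absorption up to amplitude $1/24$ on every connected graph.

### D. Performance measures for long quenches

Assume Eq. (15) and restore the original unit of time. During a long quench, $x$ converges to the unique solution $x^*\perp\mathbf 1$ of $N(x^*)=\delta P_0(e_k-\mathbf 1/n)$. Afterwards it decays exponentially. All the work done by the quench is dissipated, so $d\,\mathcal P_2^\infty=\delta P_0\,x_k(\tau_0)$.

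The argument for Eq. (11) gives $|x_i^*-x_j^*|\le2\epsilon/w$. Therefore $N(x^*)=\mathbb L^*x^*$ for a Laplacian $\mathbb L^*$ whose weights differ from $w_e$ by at most $b_e\epsilon/w$. Since $x_k^*=\delta P_0(\mathbb L^*)^\dagger_{kk}$, we find

$$
\lim_{\tau_0\to\infty}\frac{\mathcal P_1^\infty}{\tau_0}=|x^*|^2,\qquad
\lim_{\tau_0\to\infty}\mathcal P_2^\infty=\frac{\delta P_0^2}{d}\,\frac{C_1^{-1}(k)-n^{-2}K\!f_1}{1+\vartheta},\qquad
|\vartheta|\le\frac{\epsilon}{w\cos\Delta}. \tag{17}
$$

Both limits are independent of the inertia throughout the range (15). The second is the formula of Ref. [1], with a relative error that does not grow with the network. We make no corresponding claim about the relative error of the linear formula for $\mathcal P_1^\infty$.

## IV. Networks That Focus a Quench

From now on $P^{(0)}=0$, $\theta^{(0)}=0$ and the smallest coupling is one. Measuring time in units of $\sqrt m$ sets the inertia to one and the damping to $\gamma=1/Q$.

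The construction is motivated as follows. On a chain of impedance $Z$, a pulse of flow $f$ and duration $\tau$ carries an energy $f^2\tau/Z$. If $Z$ increases slowly from order one to a large value $W$, the flow is multiplied by about $\sqrt W$. A unit edge placed at that point slips by $2\pi$ if it is overloaded for a time of order $W$. This suggests a quench of amplitude $W^{-1/2}$ and duration $W$. We prove that the slip occurs, and that damping removes the remaining energy before it can be undone.

### A. Tapered networks

Fix a constant $K\ge5$, to be chosen below. Define $J$, $X$ and $T$ by

$$
X=4KJ^8e^J,\qquad T=J^4X=24Q. \tag{18}
$$

Then $J\sim\ln Q$ and $\gamma T=24$. Below, $C$ denotes absolute constants and $C_K$ constants depending on $K$. All estimates are for $Q$ large depending on $K$, and $o(1)$ refers to $Q\to\infty$ at fixed $K$. The impedance profile on $0\le s\le2T$ is

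$$
Z(s)=4\left(1+\frac sX\right)^2\exp\left[J\frac sT\left(2-\frac sT\right)\right],\qquad
\frac{Z'}{Z}=\frac2{s+X}+\frac{2J}T\left(1-\frac sT\right). \tag{19}
$$

We have $Z\ge4$, and $Z$ changes by a factor $1+o(1)$ over bounded distances.

We work with a cyclic chain of *sites* with masses $\mu_j\ge1$ and *bonds* with couplings $b_e\ge1$. Let $v_j$ be the frequencies, $\chi_e$ the angle differences and $B$ the incidence matrix. The dynamics is

$$
\dot\chi=Bv,\qquad \mu_j(\dot v_j+\gamma v_j)=p(t)\delta_{jk}-[B^\top(b\sin\chi)]_j, \tag{20}
$$

where now $p=\epsilon\,1_{[0,\tau_0)}$.

An *arm* has sites $0,1,2,\dots$, and bond $j+\frac12$ is oriented from $j$ to $j+1$. Sites and bonds receive coordinates through $s_0=s_{1/2}=0$ and

$$
\mu_j=\int_{s_{j-1/2}}^{s_{j+1/2}}Z\,{\rm d}s\quad(j\ge1),\qquad
\frac1{b_{j+1/2}}=\int_{s_j}^{s_{j+1}}\frac{{\rm d}s}{Z}\quad(j\ge0). \tag{21}
$$

We require that the coordinates of a site and an adjacent bond differ by at most $20$. This can be arranged in two ways.

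*Weighted arms.* Take $\mu_j=1$ and $s_j=s_{j+1/2}$. Equation (21) then defines couplings $b_e\ge16$.

*Arms with unit couplings.* Even sites are single nodes, called hubs. Hubs $j$ and $j+2$ are both joined to $M$ new nodes, which form site $j+1$. By symmetry these nodes move together, so Eq. (5) reduces exactly to a chain with $\mu_{j+1}=b_{j+1/2}=b_{j+3/2}=M$. With $Z=Z(s_j)$, this step advances the site coordinate by $(1+o(1))2Z/M$ and the bond coordinate by $(1+o(1))(M+1)/Z$. We choose $M$ as follows.

- If $s_j\ge s_{j+1/2}$, take $M=\lceil3Z\rceil$. The two advances lie in $[0.6,0.7]$ and $[2.9,3.6]$.
- Otherwise, take $M=\lfloor Z/2\rfloor$. They lie in $[3.9,8.1]$ and $[0.2,0.8]$.

By induction, $s_j-s_{j+1/2}\in[-3,8]$ at every hub, and the requirement follows.

Take two identical arms of either kind, sharing site $0$. This site is the node $k$ and has mass one. End the arms at the first single-node site beyond $s=7T/4$, and join their ends by a unit bond.

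The function $Z'/Z+\gamma$ has a zero between $T$ and $T(1+13/J)$. On the first arm, choose a single-node site $j_*$ such that $s_*=s_{j_*+1/2}$ is within $20$ of this zero. Insert a new site $j'$, of mass one and coordinate $s_{j_*}$, between $j_*$ and bond $j_*+\frac12$. Join $j_*$ to $j'$ by a unit bond, the *weak link*, labeled $*$. It divides the first arm into an upstream and a downstream part. We call the bonds satisfying Eq. (21) *ordinary*.

From Eqs. (18) and (19),

$$
W\equiv Z(s_*)=(1+o(1))\frac XK,\qquad \left|\frac{Z'}{Z}(s_*)+\gamma\right|\le\frac{CJ}{T^2}. \tag{22}
$$

The resistance from $k$ to any node is at most $2+\int_0^{2T}{\rm d}s/Z\le2+X/4$. Since also $4\le Z\le CW$,

$$
C_1^{-1}(k)\le X,\qquad T\le n\le CWT. \tag{23}
$$

### B. Pulses

For a frequency field $v(s,t)$ and a flow field $f(s,t)$, we define the residuals of the continuum wave equation and their norm by

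$$
\eta=\frac{\partial_tf}{Z}+\partial_sv,\qquad
\beta=\partial_tv+\gamma v+\frac{\partial_sf}{Z},\qquad
\|\eta\|_Z^2=\int Z\eta^2\,{\rm d}s. \tag{24}
$$

We follow the system until $t_1=3T/2$. We need pulses launched from $s=0$ at time $0$, and from $s_*$ in either direction at time $s_*$.

In this subsection, $t$ is the time since the launch and $r$ the signed distance in the direction of propagation. For a launch at $s_*$ we allow $r\ge-20$. Let $Y(r)$ be the impedance along the way, and put

$$
\kappa=Y'/Y,\qquad g=(\kappa+\gamma)/2,\qquad a=e^{-\gamma r/2}Y^{-1/2},\qquad h(r)=\frac1{r+X}+\frac JT.
$$

Pulses launched at $s_*$ remain in $s\ge T/3$ until $t_1$. Equation (19) therefore gives $|\kappa|+\gamma\le Ch$ and $|\kappa'|\le Ch^2$ in all cases.

Let $\Phi$ be smooth and supported in $[0,4]$, with $|\Phi|\le C$ and first two derivatives bounded by $C_K$. Put $F(t)=W^{-1/2}\Phi(t/W)$ and $G(t)=\int_{-\infty}^tF$. Let $\psi=\psi_0(r/(t+W))$, where $\psi_0$ is a fixed smooth function increasing from $0$ on $(-\infty,\frac13]$ to $1$ on $[\frac12,\infty)$. The *pulse with profile $\Phi$* vanishes for $t\le r$, and is otherwise given by

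$$
v=aF(t-r),\qquad f=Ya\left[F(t-r)+g\psi\,G(t-r)\right]. \tag{25}
$$

Here $f$ is counted in the direction of propagation. The term containing $G$ corrects for the taper and the damping. Using $a'=-ga$, direct differentiation gives

$$
\begin{aligned}
\eta&=a\left[g(\psi-1)F+g\,(\partial_t\psi)\,G\right],\\
\beta&=a\left[g(1-\psi)F+\left(\partial_r(g\psi)+\tfrac12(\kappa-\gamma)g\psi\right)G\right].
\end{aligned} \tag{26}
$$

We have $Ya^2\le2$, $\int F^2\le C$ and $|G|\le C\sqrt W$. The terms containing $F$ have norm at most $C/X$ and vanish for $t\ge9W$. The terms containing $G$ are supported in $(t+W)/3\le r\le t$, and have norm at most $C\sqrt{Wt}\,h(t)[h(t)+1/t]$. Integrating in time and using $T=J^4X$,

$$
\int\left(\|\eta\|_Z+\|\beta\|_Z\right){\rm d}t
\le C\left[\frac WX+\sqrt{\frac WX}+J^2\sqrt{\frac WT}\right]\le\frac C{\sqrt K}. \tag{27}
$$

Every factor in Eq. (25) varies on scales of order $W$ or larger. For any partial derivative $\partial^l$ of order $l\le2$,

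$$
|\partial^lv|+|\partial^lf|/Z\le C_KZ^{-1/2}W^{-1/2-l}. \tag{28}
$$

### C. An approximate phase slip

Let $I$ be a smooth function supported in $[0,\tau_1]$. It rises monotonically from $0$ to $2$ on $[0,1/K]$, stays equal to $2$, and falls monotonically on $[\tau_1-1/K,\tau_1]$. The shapes of the ramps do not depend on $\tau_1$. Solve

$$
\tfrac12\varphi'=I-\sin\varphi,\qquad \varphi=0\ \text{ at negative arguments}. \tag{29}
$$

For $\tau_1=1$ we have $\varphi(\tau_1)\le6<2\pi$. For $\tau_1=4$ we have $\varphi(\tau_1)\ge8-8/K>2\pi$. By continuity we can choose $\tau_1\in(1,4)$ with $\varphi(\tau_1)=2\pi$, after which $\varphi$ is constant. The quench is

$$
\delta P_0=\epsilon=8e^{\gamma s_*/2}W^{-1/2},\qquad \tau_0=\tau_1W. \tag{30}
$$

We superpose four pulses. Two leave node $k$, one along each arm, with profile $e^{\gamma s_*/2}I$. The one on the first arm continues past the weak link. The other two leave $s_*$ at time $s_*$. One has profile $\varphi'/2$ and lives on the upstream part, and the other has profile $-\varphi'/2$ and lives on the downstream part.

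Put $\tilde\chi_*(t)=\varphi((t-s_*)/W)$, and count all flows away from $k$. Equations (25) and (29) give, at $s=s_*$,

$$
v_{\rm up}-v_{\rm down}=\dot{\tilde\chi}_*,\qquad
f_{\rm up}=f_{\rm down}=I-\tfrac12\varphi'+\Xi=\sin\tilde\chi_*+\Xi. \tag{31}
$$

Here $\Xi$ is the term containing $G$ in the incident pulse. By Eq. (22), $|\Xi|\le CWJ/T^2$, so $\int_0^{t_1}|\Xi|\,{\rm d}t=o(1)$.

The two pulses leaving $k$ draw the flow $\frac\epsilon2I(t/W)$, which differs from $p$ on the ramps. Let $\bar p$ be $p$ with its jumps replaced by linear ramps of unit length inside $[0,\tau_0]$. Set $q=\bar p-\frac\epsilon2I(t/W)$ and $\ell=W/K$. On each arm we add the flow field $\frac12q(t)(1-s/\ell)_+$, so that the total flow leaving $k$ is $\bar p$. Since $\int|\dot q|\le4\epsilon$ and $\int|q|\le2\epsilon\ell$, the integrated residual of this addition is at most $C\epsilon\sqrt\ell\le C/\sqrt K$. The total fields therefore still satisfy Eq. (27).

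We now sample these fields. Put $\tilde v_j=v(s_j,t)$ on sites, $\tilde\chi_e=\arcsin[f(s_e,t)/b_e]$ on ordinary bonds, and $\tilde\chi_e=0$ on the bond joining the arms. No pulse reaches that bond before $t_1$. Since $1/b_e\le C/Z(s_e)$, we have $|\tilde\chi_e|\le C_KW^{-1/2}$ for $e\ne*$. The discrete residuals are

$$
\begin{gathered}
\eta_e=\dot{\tilde\chi}_e-(B\tilde v)_e,\qquad
\mu_j\beta_j=\mu_j(\dot{\tilde v}_j+\gamma\tilde v_j)+[B^\top(b\sin\tilde\chi)]_j-p\,\delta_{jk},\\
\mathcal R^2=\sum_eb_e\eta_e^2+\sum_j\mu_j\beta_j^2.
\end{gathered} \tag{32}
$$

Write $\omega=\partial_tv+\gamma v$. For sites other than $k,j_*,j'$, and for ordinary bonds $e=j+\frac12$, Eq. (21) gives the exact identities

$$
\begin{aligned}
\mu_j\beta_j&=\int_{s_{j-1/2}}^{s_{j+1/2}}Z\left[\beta+\omega(s_j)-\omega(s)\right]{\rm d}s,\\
\frac{\partial_tf(s_e)}{b_e}-(B\tilde v)_e&=\int_{s_j}^{s_{j+1}}\left[\eta+\frac{\partial_tf(s_e)-\partial_tf(s)}Z\right]{\rm d}s.
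\end{aligned}
$$

By the Cauchy–Schwarz inequality and Eq. (21), the discrete norms of these expressions are bounded by the norms $\|\cdot\|_Z$ of the brackets. The terms $\beta$ and $\eta$ thus contribute at most $C/\sqrt K$ to $\int_0^{t_1}\mathcal R\,{\rm d}t$. Three other contributions remain.

1. *The differences in the brackets.* They involve points at most $20$ apart. By Eq. (28), the pulses contribute at most $C_KT^{3/2}W^{-5/2}=o(1)$. The added flow contributes at most $C\epsilon/\sqrt\ell=o(1)$.

2. *The arcsine.* It changes $\partial_tf(s_e)/b_e$ by a factor $1+O(C_K/W)$. This contributes at most $C_K(T^{3/2}W^{-5/2}+\epsilon\sqrt\ell/W)=o(1)$.

3. *The exceptional sites and the weak link.* All have unit mass or coupling. The residual at $k$ is $\omega(0)+\bar p-p$. At $j_*$ there is an extra term $-\Xi$, and the residual at $j'$ is $\omega(s_{j_*})+\Xi$. By Eqs. (28) and (31), $|\eta_*|\le C_KW^{-2}$. The absolute value of each of these terms has time integral $o(1)$.

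Finally, $\int|\dot{\tilde\chi}_*|\,{\rm d}t\le24$, while $\int\max_{e\ne*}|\dot{\tilde\chi}_e|\,{\rm d}t\le C_K(TW^{-3/2}+\epsilon)=o(1)$. Altogether,

$$
\int_0^{t_1}\mathcal R\,{\rm d}t\le\frac C{\sqrt K}+o(1),\qquad
\int_0^{t_1}\max_e|\dot{\tilde\chi}_e|\,{\rm d}t\le25. \tag{33}
$$

### D. Comparison with the exact dynamics

Let $(v,\chi)$ now denote the solution of Eq. (20). Put $\xi=v-\tilde v$ and $y=\chi-\tilde\chi$, both of which vanish at $t=0$. Define

$$
\mathcal D^2=\sum_j\mu_j\xi_j^2+\sum_eb_ey_e^2,\qquad
E=\frac12\sum_j\mu_j\xi_j^2+\sum_eb_eU_e,
$$

where $U_e=\cos\tilde\chi_e-\cos\chi_e-y_e\sin\tilde\chi_e$. Equations (20) and (32) give

$$
\begin{aligned}
\dot E={}&-\sum_j\mu_j\xi_j(\gamma\xi_j+\beta_j)-\sum_eb_e(\sin\chi_e-\sin\tilde\chi_e)\eta_e\\
&+\sum_eb_e(\sin\chi_e-\sin\tilde\chi_e-y_e\cos\tilde\chi_e)\dot{\tilde\chi}_e\\
\le{}&\ \mathcal D\mathcal R+\tfrac12\mathcal D^2\max_e|\dot{\tilde\chi}_e|.
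\end{aligned} \tag{34}
$$

As long as $\mathcal D\le1$, every bond $e\ne*$ has $|\tilde\chi_e|+|y_e|<\pi/3$, hence $y_e^2/4\le U_e\le y_e^2/2$. The same bounds on $U_e$ hold for the weak link outside the time window $[s_*,s_*+4W]$, because then $\tilde\chi_*\in\{0,2\pi\}$. Outside the window, therefore, $\mathcal D^2/4\le E\le\mathcal D^2/2$.

Inside the window we only know that $|U_*|\le y_*^2/2$. To control $y_*$ we use the large mass near the weak link. Let $S_-$ and $S_+$ be the upstream and downstream sites with $|s_j-s_*|\le W/100$. There $Z=(1+o(1))W$. Each set thus has mass $(1+o(1))W^2/100$, and the ordinary bonds inside the two sets satisfy $\sum1/b_e\le1/25$.

For $i\in S_-$ and $j\in S_+$, sum $y_e$ along the arm from $i$ to $j$. Let $\zeta$ be the average of this sum with weights proportional to $\mu_i\mu_j$. Since $\dot y_e=(B\xi)_e-\eta_e$, the Cauchy–Schwarz inequality gives

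$$
(\zeta-y_*)^2\le\frac1{25}\sum_{e\ne*}b_ey_e^2,\qquad
|\dot\zeta|\le\frac{21\,\mathcal D}{W}+2\mathcal R.
$$

The first inequality implies $2\zeta^2\ge y_*^2-\frac2{25}\sum_{e\ne*}b_ey_e^2$ and $\zeta^2\le\frac{26}{25}\mathcal D^2$. Consequently,

$$
\mathcal D^2/6\le E+2\zeta^2\le3\mathcal D^2.
$$

By the second inequality, adding $2\zeta^2$ to $E$ adds at most $C(\mathcal D^2/W+\mathcal D\mathcal R)$ to the right-hand side of Eq. (34). The window has length $4W$.

We apply Gronwall's inequality to $\sqrt E$ before and after the window, and to $\sqrt{E+2\zeta^2}$ inside it. With Eq. (33), this gives $\mathcal D\le C/\sqrt K+o(1)$ as long as $t\le t_1$ and $\mathcal D\le1$. We now fix $K$ so that $C/\sqrt K\le1/8$. For large $Q$, continuity yields

$$
\mathcal D(t)\le\tfrac14\qquad(0\le t\le t_1). \tag{35}
$$

### E. The final state

At time $t_1$ we have $\tilde\chi_*=2\pi$ and $\gamma(t_1-s_*)=12+o(1)$. In each of the four pulses, the terms containing $F$ satisfy

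$$
|v|,\ |f|/Z\le4e^{-6}(ZW)^{-1/2}
$$

on an interval of length $4W$, and vanish elsewhere. The terms containing $G$ satisfy $|f|/Z\le CZ^{-1/2}J\sqrt W/T$, so their norm is at most $CJ\sqrt{W/T}=o(1)$. Sampling with Eq. (21) gives

$$
\Big(\sum_j\mu_j\tilde v_j^2+\sum_{e\ne*}b_e\tilde\chi_e^2\Big)^{1/2}\le48e^{-6}+o(1)<\tfrac14.
$$

Let $\hat\chi_*=\chi_*-2\pi$, and $\hat\chi_e=\chi_e$ otherwise. By Eq. (35), all $|\hat\chi_e(t_1)|\le1/2$, and the energy

$$
\mathcal H=\frac12\sum_j\mu_jv_j^2+\sum_eb_e(1-\cos\chi_e)
$$

is at most $1/8$ at that time. The quench is over, so $\dot{\mathcal H}=-\gamma\sum_j\mu_jv_j^2\le0$. Since all $b_e\ge1$, no $|\hat\chi_e|$ can ever reach $\pi/3$.

Orient the cycle along the first arm. The oriented sum of the $\chi_e$ vanishes, so that of the $\hat\chi_e$ equals $-2\pi$. By LaSalle's principle, the system approaches the set of fixed points with this sum and with all $|\hat\chi_e|<\pi/3$. At such a point every bond carries the same loop flow $f_\circ$, and

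$$
\sum_e\arcsin(f_\circ/b_e)=-2\pi.
$$

This determines $f_\circ$ uniquely, and $f_\circ\ne0$. The limit is linearly stable in the full graph, up to a common rotation, because every edge has a positive cosine.

Equations (18), (22) and (30) give $\epsilon\le CX^{-1/2}$, with $X=24Q/J^4$. Equation (23) converts this into bounds in terms of $C_1(k)$ and $n$, and shows that $J$ is of order $\ln n$. We have proved the following.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $m,d>0$ with $Q=\sqrt m/d\ge C$, there are a connected graph with $n$ nodes and unit couplings, a node $k$, and a quench on $k$ of amplitude*

$$
\delta P_0\le C\min\left\{\sqrt{C_1(k)},\ \frac{\ln^2Q}{\sqrt Q},\ \frac{\ln n}{n^{1/4}}\right\} \tag{36}
$$

*that drives Eq. (5), with $P^{(0)}=0$, from the in-phase state to a linearly stable synchronous state with a nonzero loop flow. In particular, the quench is not absorbed and $\mathcal P_1^\infty=\infty$. The same statement holds for a weighted ring whose smallest coupling is one.*

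Theorems 1 and 2 give Eq. (1). On the networks of Theorem 2, $\epsilon_c(k)\to0$, so Theorem 1 forces $\rho_k\to\infty$. For large $Q$ we then have

$$
\frac{\sqrt{C_1(k)}}{24}\le\frac1{24\sqrt{\rho_k}}\le\epsilon_c(k)\le C\sqrt{C_1(k)}.
$$

For in-phase states, the bounds (15) and (16) are thus attained up to a constant factor. The effect is due to inertia: the same networks have $\epsilon_c(k)\ge1$ when $m=0$. The duration in Eq. (30) lies between the short and long limits of Ref. [1].

### F. Dependence on the number of nodes

The last bound in Eq. (36) is close to the limit of any linear focusing mechanism. Consider the linearized dynamics about the in-phase state, with unit couplings. The response of mode $\alpha$ to a unit step lies in $[0,2/\lambda_\alpha]$, since its energy about the new equilibrium decreases. For a quench, any edge $(i,j)$ and any $\nu>0$, this gives

$$
|x_i-x_j|\le2\epsilon\sum_{\alpha\ge2}\frac{|u_{\alpha,k}|\,|u_{\alpha,i}-u_{\alpha,j}|}{\lambda_\alpha}
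\le2\epsilon\sqrt{\rho_k(\nu)\left[\Omega^{(1)}_{ij}+\nu\,\Omega^{(2)}_{ij}\right]}.
$$

By the maximum principle, the mean-zero potential $\mathbb L^\dagger(e_i-e_j)$ takes values in an interval of length $\Omega_{ij}^{(1)}\le1$. Its squared norm $\Omega_{ij}^{(2)}$ is therefore at most $n/4$ (compare Ref. [18]). Taking $\nu=4/n$ in Eq. (4), we obtain

$$
|x_i-x_j|\le2\epsilon\,n^{1/4} \tag{37}
$$

for every inertia, damping and duration. In the linearized dynamics, an angle difference of order one requires an amplitude of order $n^{-1/4}$. For the nonlinear dynamics, Theorem 1 and $C_1^{-1}(k)\le n$ only give a lower bound of order $n^{-1/2}$ uniformly in $Q$. We have not closed this gap.

## V. Conclusion

We have bounded the amplitude at which a single-node quench can permanently displace a synchronous network with homogeneous inertia and damping. For in-phase states with unit couplings, there is a safe amplitude that depends only on the quality factor. Within the range of Theorem 1, the long-quench performance measures remain independent of inertia in the nonlinear model.

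This range cannot be made uniform in the inertia. Its worst-case decay has exponent $-1/2$ in $Q$, and the square-root dependence on the resistance centrality is attained up to a constant. The weak influence of inertia found in linear response therefore does not extend to the return to synchrony.

A factor $\ln^2Q$ remains between the two sides of Eq. (1), and the nonlinear exponent in $n$ is open. Our examples are asymptotic, with large constants, and have either unbounded degrees or unequal couplings. It would be interesting to know whether graphs with both bounded degrees and unit couplings can be equally fragile.

## References

[1] M. Tyloo and P. Jacquod, *Global robustness vs. local vulnerabilities in complex synchronous networks*, Phys. Rev. E **100**, 032303 (2019); arXiv:1905.03582.

[2] M. Tyloo, T. Coletta and P. Jacquod, Phys. Rev. Lett. **120**, 084101 (2018).

[3] M. Tyloo, L. Pagnier and P. Jacquod, *The key player problem in complex oscillator networks and electric power grids*, arXiv:1810.09694.

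[4] F. Paganini and E. Mallada, *Global analysis of synchronization performance for power systems: bridging the theory-practice gap*, arXiv:1905.06948.

[5] H.-D. Chiang, *Direct Methods for Stability Analysis of Electric Power Systems* (Wiley, 2011).

[6] F. Dörfler and F. Bullo, SIAM J. Control Optim. **50**, 1616 (2012); arXiv:0910.5673.

[7] D. Lee, L. Aolaritei, T. L. Vu and K. Turitsyn, *Robustness against disturbances in power systems under frequency constraints*, arXiv:1803.00817.

[8] I. Bačić, C. Hartmann, P. C. Böttcher, D. Gross, A. Benigni and D. Witthaut, *Linear approximations provide rigorous conditions for phase locking in oscillator networks and power grids*, arXiv:2610.24595.

[9] P. J. Menck, J. Heitzig, J. Kurths and H. J. Schellnhuber, Nat. Commun. **5**, 3969 (2014).

[10] L. Halekotte and U. Feudel, Sci. Rep. **10**, 11783 (2020).

[11] B. Schäfer, D. Witthaut, M. Timme and V. Latora, Nat. Commun. **9**, 1975 (2018); arXiv:1707.08018.

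[12] J. Xiao, R. Lambiotte and H. Kori, *Latent resonances in oscillator networks*, arXiv:2611.18031.

[13] C. Lattanzio and A. E. Tzavaras, SIAM J. Math. Anal. **45**, 1563 (2013).

[14] F. Alvarez, SIAM J. Control Optim. **38**, 1102 (2000).

[15] A. G. Webster, Proc. Natl. Acad. Sci. USA **5**, 275 (1919).

[16] K. K. Likharev, *Dynamics of Josephson Junctions and Circuits* (Gordon and Breach, 1986).

[17] D. J. Klein and M. Randić, J. Math. Chem. **12**, 81 (1993).

[18] M. Black, L. Lin, W.-K. Wong and A. Nayyeri, *Biharmonic distance of graphs and its higher-order variants*, arXiv:2406.07574.
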